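# Online Learning in Markov Decision Processes with Unknown Dynamics and No Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that follows one trajectory of a finite Markov decision process with adversarial losses and unknown transition probabilities. Suppose the process has $S$ states, $A$ actions and diameter $D$, and that some action leaves some state unchanged. These are the conditions under which the problem has been solved for *known* transitions. We show that, without knowing the transitions or $D$, the learner can attain expected regret $\tilde O(DS\sqrt{AT})$ with full information and $\tilde O(S(DAT)^{2/3})$ with bandit feedback. Both exponents of $T$ are optimal even for known transitions. The results follow from bounds against any finite class of time-varying policies, stated in terms of the time needed to steer away the effect of the initial state. The algorithms are not computationally efficient.

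## 1 Introduction

In an online Markov decision process (MDP), an adversary chooses the losses, while the learner's actions move it through a state space according to fixed transition probabilities. The learner is compared with the best policy run from the same initial state. To change policies it must first get to where the new policy would have been, and existing algorithms use the transition probabilities to do so. Can a learner achieve the same regret when it has to learn those probabilities along the way?

Even-Dar et al. [10] obtained $O(\sqrt T)$ regret for known transitions under which every policy mixes quickly. Neu et al. [18] treated bandit feedback, and Abbasi-Yadkori et al. [1] allowed mixing kernels that change and are revealed after each step. Mixing excludes even a pair of states in which the learner may stay or switch, which led Arora et al. [3] and Dekel and Hazan [9] to study deterministic MDPs. For stochastic communicating MDPs with one action that stays in place, Chandrasekaran and Tewari [6] proved regret $\tilde O(D^2\sqrt{ST})$ with full information. Dai et al. [7] proved $\tilde O(A^{1/3}(SDT)^{2/3})$ with bandit feedback, where the exponent $2/3$ is optimal by a theorem of Dekel et al. [8].

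Dai et al. point out that this whole line of work assumes known transitions. Unknown transitions are well understood when the losses do not vary with time, where Jaksch et al. [14] proved regret $\tilde O(DS\sqrt{AT})$. They are also well understood when the state is periodically reset [15, 19], and the minimax rate for that case was found recently [17, 21]. To our knowledge, no sublinear regret bound was available for stochastic communicating MDPs with both adversarial losses and unknown transitions.

In this paper we show that unknown transitions leave both regret exponents unchanged. Under the structural assumptions of [6, 7], we obtain regret $\tilde O(DS\sqrt{AT})$ with full information, which is the order Jaksch et al. proved for stochastic losses. With bandit feedback we obtain $\tilde O(S(DAT)^{2/3})$. More generally, we define a *recovery time* $\tau$, which is finite for these MDPs and for uniformly mixing ones. Against any finite class $\Pi$ of time-varying policies, our full-information regret is
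$$\tilde O\Big(\sqrt{\tau\,(S^2A+\log|\Pi|)\,T}\Big).$$
For stationary policies, this is optimal in $\tau$, $A$ and $T$ up to logarithms. A factor of $\sqrt S$ separates it from our lower bound.

Our main technique is to have the learner control the distribution of its own state under a *mixture* of candidate kernels, weighted toward the kernels in which its regret would be largest. The weighting follows Blackwell's approachability method [5], and designed beliefs of a related kind appear in Xu and Zeevi [20]. We follow the moving weights by coupling, as lazy online algorithms do [13, 16]. Using the slow movement of online iterates to pay for a time lag is due to Even-Dar et al. [10] and, for general stable algorithms on dependent data, to Agarwal and Duchi [2].

## 2 Setting, Assumptions, and Notation

The state and action spaces $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and the horizon is $T\ge3$. An initial state $s_1$, a kernel $P$, and losses $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1]$ are fixed before play. At time $t$ the learner sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. With *full information* it then sees the function $\ell_t$. With *bandit feedback* it sees only $\ell_t(s_t,a_t)$.

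A *policy* assigns a distribution over actions to each time and state. It is *stationary* if it ignores time. Let $V(\pi,P)$ be the expected total loss of $\pi$ from $s_1$. The regret against a class $\Pi$ is
$$R_T(\Pi)=\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}V(\pi,P).$$
Until Corollary 1, the class $\Pi$ is finite. We write
$$\iota=\log(SAT),\qquad d=S^2A\iota^2+\log|\Pi|.$$
The letter $C$ denotes a universal constant that may change between uses, and $d_{\rm TV}$ is total variation distance. We use the standard bound $d_{\rm TV}(p,q)\le\|\sqrt p-\sqrt q\|_2$.

For a finite nonempty set $\mathcal C$ of kernels and $f:\mathcal S\to\mathbb R$, let
$$(\mathcal B_{\mathcal C}f)(s)=\max_{a\in\mathcal A,\ Q\in\mathcal C}\ \sum_{s'}Q(s'\mid s,a)f(s'),\qquad \operatorname{sp}(f)=\max f-\min f.$$

**Definition 1 (Recovery time).** The recovery time $\tau(\mathcal C)$ is the least $n\ge1$ such that $\operatorname{sp}(\mathcal B_{\mathcal C}^nf)\le\frac12\operatorname{sp}(f)$ for all $f$. We write $\tau(P)$ for $\tau(\{P\})$. The set $\mathcal C$ is *$\tau$-recoverable* if either $\tau(\mathcal C)\le\tau$, or $\tau(Q)\le\tau$ for every $Q\in\mathcal C$.

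Span contraction is a classical tool in dynamic programming [11]. Here it says that the initial state has little effect on what the learner *can* achieve $\tau$ steps later, although individual policies need not forget that state. Since $\mathcal B_{\mathcal C}$ never increases the span,
$$\operatorname{sp}(\mathcal B_{\mathcal C}^{m\tau}f)\le2^{-m}\operatorname{sp}(f)\qquad\text{whenever }\tau\ge\tau(\mathcal C).\tag{1}$$
Our results use one or the other of the following assumptions.

**Assumption A (Bounded recovery time).** The learner knows an integer $\tau\ge\tau(P)$.

**Assumption B (Communication).** There is an integer $D\ge1$ such that, for all states $s,z$, some stationary policy reaches $z$ from $s$ in expected time at most $D$. There is also a pair $(s^*,a^*)$ with $P(s^*\mid s^*,a^*)=1$. The learner knows neither $D$ nor this pair.

The structural conditions in Assumption B are those of [6, 7]. The mixing condition of [10] asks that every stationary policy contract total variation by $e^{-1/\tau_0}$ in one step. Applying it to the policy that is greedy for $f$ gives $\tau(P)\le\lceil\tau_0\rceil$.

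We next reduce to finitely many kernels. Partition $[0,1]^{S^2A}$ into cubes of side $1/(ST^2)$. Let $\mathcal N$ contain one kernel satisfying the assumption in force from each cube that has one. Corresponding rows of two kernels in the same cube are within $1/(2T^2)$ in total variation, so the regrets of any learner under the two kernels differ by at most $1$. At this additive cost we assume $P\in\mathcal N$.

An *expert* is a pair $i=(P_i,\pi_i)\in\mathcal I=\mathcal N\times\Pi$. Note that $\log|\mathcal I|\le2d$. For an interval $U$ of times, let $c_U(i)$ be the expected loss during $U$ when $\pi_i$ is run in $P_i$ from $s_1$ at time $1$. Let $F_U$ be the learner's loss during $U$.

An $n$-step *plan over $\mathcal C$* is a distribution on sequences of $n$ maps $\mathcal S\to\mathcal A\times\mathcal C$. The learner executes it by drawing a sequence and playing the actions prescribed. Its *trajectory* consists of the states and actions encountered, including the final state. The *nominal law* of the trajectory draws each transition from the kernel that the plan names at that step. Its *law under $Q$* draws every transition from $Q$. Following a policy while always naming one kernel is a plan, and so is any mixture of plans.

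Let $n_t(s,a)$ count the plays of $(s,a)$ before time $t$, let $\widehat P_t$ be the empirical kernel, and set $\lambda=\log(4S^2AT^2)$. A kernel $Q$ *passes at time $t$* if
$$\Big|\sqrt{Q(s'\mid s,a)}-\sqrt{\widehat P_t(s'\mid s,a)}\Big|\le\sqrt{\lambda/n_t(s,a)}$$
for all $s,a,s'$ with $n_t(s,a)\ge1$.

Both of our algorithms take an integer parameter $\tau$, set $L=\tau\lceil\log_2T\rceil$, and work in epochs of a fixed length at most $T$. They keep a set $\mathcal C$, initially $\mathcal N$, and weights $W(i)$, initially $1$. Before each epoch they delete from $\mathcal C$ the kernels that do not pass and set the weights of the corresponding experts to zero. They *halt* if $\mathcal C$ is empty or is not $\tau$-recoverable. Except in Section 5, the learner plays arbitrarily after a halt.

We complete the last epoch with zero losses and extend policies arbitrarily, so there are at most $2T$ steps. An epoch is *valid* if it is played with $P\in\mathcal C$. Validity is determined when the epoch begins, and the valid epochs form an initial segment. We will bound
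$$R^{\rm val}(\pi)=\mathbb E\sum_{\text{valid epochs }U}\big(F_U-c_U(P,\pi)\big).$$

## 3 Regret bounds for full information

The main result of this section is Theorem 1, which gives $\tilde O(\sqrt T)$ regret under Assumption A. We first explain the difficulty informally.

Without mixing, an error in the distribution of the learner's state can persist indefinitely. Suppose the learner uses an estimated kernel and repositions itself every $H$ steps. Suppressing all parameters except $H$ and $T$, repositioning costs $T/H$ and estimation error costs $\sqrt{HT}$. Balancing these gives only $T^{2/3}$.

A better learner would correct errors as they arise, repositioning with a probability equal to the size of the new error. For this it must know the distribution of its own state, which depends on $P$. It does know that distribution under any given mixture of kernels, so it can make its regret small on average over the mixture. Exponential weights on the regrets turn this average guarantee into one for every kernel. Because the weights move slowly, each update calls for only a small further correction.

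We begin with the lemma that allows repositioning.

**Lemma 1.** *Let $\mathcal C$ be $\tau$-recoverable. Let $\nu$ be the law of the final state when a policy is run for $L$ steps in some $Q\in\mathcal C$ from any initial distribution. From every state $x$, there is an $L$-step plan over $\mathcal C$ whose final state has nominal law within $1/T$ of $\nu$ in total variation.*

*Proof.* Choose $\mathcal C'\in\{\mathcal C,\{Q\}\}$ with $\tau(\mathcal C')\le\tau$. The nominal final laws of plans over $\mathcal C'$ started at $x$ form a polytope $\mathcal R$. Backward induction gives $\max_{\nu'\in\mathcal R}\langle\nu',f\rangle=(\mathcal B_{\mathcal C'}^Lf)(x)$ and $\langle\nu,f\rangle\le\max_s(\mathcal B_{\mathcal C'}^Lf)(s)$. By the minimax theorem and (1),
$$\min_{\nu'\in\mathcal R}d_{\rm TV}(\nu,\nu')=\max_{f\in[0,1]^{\mathcal S}}\min_{\nu'\in\mathcal R}\langle\nu-\nu',f\rangle\le\max_{f\in[0,1]^{\mathcal S}}\operatorname{sp}(\mathcal B_{\mathcal C'}^Lf)\le\frac1T.\qquad\blacksquare$$

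The second lemma collects the facts we need about estimation. Its proof is in Appendix A. For an interval $U$ and a time $r\le\min U$, define
$$\omega_r(s,a)=\frac{2S\lambda}{\max\{1,n_r(s,a)\}},\qquad Z_r(U)=\min\Big\{1,\sum_{t\in U}\omega_r(s_t,a_t)\Big\},\qquad Z(U)=Z_{\min U}(U).$$

**Lemma 2.** *The following hold for any learner run for at most $2T$ steps.*

*(a) With probability at least $1-1/T$, the kernel $P$ passes at all times.*

*(b) Condition on the past and on the choice of a plan over $\mathcal C$ to be executed during $U$. Suppose that $P\in\mathcal C$ and that all members of $\mathcal C$ pass at a time $r\le\min U$. Let $\mathsf P$ be the law of the trajectory under $P$. Let $\mathsf Q$ be either its nominal law or its law under some $Q\in\mathcal C$. Then*
$$\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2^2\le48\,\mathbb E_{\mathsf P}Z_r(U).$$

*(c) On every sample path, any family of disjoint intervals satisfies*
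$$\sum_UZ(U)\le B:=5S^2A\lambda\log_2(2T+1)\le Cd.$$

Under Assumption A, every nonempty subset of $\mathcal N$ is $\tau$-recoverable. By part (a), all steps then lie in valid epochs with probability at least $1-1/T$. Including the cost of discretization, we obtain
$$R_T(\Pi)\le\max_{\pi\in\Pi}R^{\rm val}(\pi)+2.\tag{2}$$

We now describe the algorithm. Suppose $T\ge4LSA$ and set
$$M=\Big\lceil\sqrt{T/(LSA)}\Big\rceil,\qquad\eta=\sqrt{d/(LT)}.$$
An epoch consists of $M$ *rounds* of $L$ steps each, so its length $ML$ is at most $T$. Write $x_j$ for the learner's state at the start of round $j$, and $F_j$ and $c_j(i)$ for the losses of the learner and of expert $i$ in that round. Let $\mu_j^i$ be the law of the state at the start of round $j$ when $\pi_i$ is run in $P_i$ from time $1$.

For each expert with $P_i\in\mathcal C$ and each pair of states $z,x$, fix a plan $\sigma_j(i,z,x)$, to be started at $x$, as follows.

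* If $x=z$, the plan follows $\pi_i$ and names $P_i$. Denote its nominal expected loss by $c_j(i,z)$ and the nominal law of its final state by $K_j^i(z,\cdot)$.
* If $x\ne z$, it is a plan from Lemma 1 whose final state has nominal law within $1/T$ of $K_j^i(z,\cdot)$.

These plans do not depend on the losses. The Markov property gives
$$\sum_z\mu_j^i(z)c_j(i,z)=c_j(i),\qquad\sum_z\mu_j^i(z)K_j^i(z,\cdot)=\mu_{j+1}^i.\tag{3}$$

In round $j$ the learner selects an expert $i_j$ and a target state $z_j$. Hold fixed everything that happened before the current epoch. For $Q\in\mathcal C$, let $\mathbb P^Q$ be the law of the learner's run through this epoch if transitions are drawn from $Q$. Let $w_j$ be the normalized weights at the start of round $j$, and define the mixture
$$\mathbb P_j=\sum_iw_j(i)\,\mathbb P^{P_i}.$$
The corresponding expectations are $\mathbb E^Q$ and $\mathbb E_j$. Round $j$ has three steps.

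1. **Select.** Let $p_j(i,z)=w_j(i)\mu_j^i(z)$. In the first round of an epoch, draw $(i_j,z_j)\sim p_j$. In a later round, let $q_j$ be the law of $(i_{j-1},x_j)$ under $\mathbb P_j$, and fix a maximal coupling of $q_j$ and $p_j$. Draw $(i_j,z_j)$ from its second coordinate, conditionally on its first coordinate being the realized pair $(i_{j-1},x_j)$. If that pair has $q_j$-probability zero, draw from $p_j$.

2. **Play.** Execute $\sigma_j(i_j,z_j,x_j)$. Let $b_j$ be the maximum, over $Q\in\mathcal C$, of the total variation distance between this plan's nominal trajectory law and its law under $Q$.

3. **Update.** For each expert with $P_i\in\mathcal C$, multiply $W(i)$ by $e^{\eta g_j(i)}$, where
$$g_j(i)=\mathbb E^{P_i}\big[F_j-2Lb_j\big]-c_j(i)\ \in[-3L,L].\tag{4}$$

The expectation in (4) is over the whole epoch up to the end of round $j$. It is not conditioned on the states actually visited in the epoch.

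The construction is well defined by induction on $j$. The selection rules of the earlier rounds determine each $\mathbb P^Q$ up to the start of round $j$. Together with the loss functions already revealed, these laws determine $w_j$, then $p_j$ and $q_j$, and hence the selection rule of round $j$. Since the losses are fixed in advance, $w_j$, $p_j$, $q_j$ and $g_j$ are all deterministic given the history before the epoch.

The next proposition is the central step. Its bound contains no estimation error.

**Proposition 1.** *On every sample path and for every expert $i$,*
$$\sum_jg_j(i)\le\frac{2d}{\eta}+8\eta LT+\frac{2T}{M}+2,$$
*where the sum is over the rounds of the epochs played with $P_i\in\mathcal C$.*

*Proof.* Fix an epoch and the history before it, and set
$$e_j=\mathbb P_j(z_j\ne x_j),\qquad\beta_j=\mathbb E_jb_j.$$
The selection rule is the same under every kernel. Hence, under $\mathbb P_j$, the pair $(i_j,z_j)$ has law exactly $p_j$. After the first round we also have $e_j\le d_{\rm TV}(p_j,q_j)$.

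We first bound the average gain. Condition on the kernel $Q\in\mathcal C$ and on the run through the selection in round $j$. The expected value of $F_j$ exceeds the plan's nominal expected loss by at most $Lb_j$. That nominal loss is at most $c_j(i_j,z_j)+L\mathbf 1\{z_j\ne x_j\}$. Averaging under $\mathbb P_j$ and using (3),
$$\mathbb E_jF_j\le\sum_iw_j(i)c_j(i)+Le_j+L\beta_j.$$
By (4), this says
$$\langle w_j,g_j\rangle\le L(e_j-\beta_j).\tag{5}$$

Next we bound $e_{j+1}$ when round $j+1$ lies in the same epoch. Let $q'$ be the law of $(i_j,x_{j+1})$ under $\mathbb P_j$, and let $p'(i,z)=w_j(i)\mu_{j+1}^i(z)$. Under the same conditioning as above, the law of $x_{j+1}$ is within $b_j+1/T$ of $K_j^{i_j}(z_j,\cdot)$. Since $(i_j,z_j)\sim p_j$, equation (3) gives
$$d_{\rm TV}(q',p')\le\beta_j+1/T.$$
The laws $q_{j+1}$ and $q'$ are mixtures of the same components, with weights $w_{j+1}$ and $w_j$ respectively. The same is true of $p_{j+1}$ and $p'$. Therefore
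$$e_{j+1}\le\beta_j+1/T+2d_{\rm TV}(w_j,w_{j+1}).$$

To control the last term, consider the distributions $w^\theta\propto w_je^{\theta g_j}$ for $0\le\theta\le\eta$. The $\ell_1$ norm of $\partial_\theta w^\theta$ is the mean absolute deviation of $g_j$ under $w^\theta$. This is at most $2L$, because $g_j$ ranges over an interval of length $4L$. Thus $d_{\rm TV}(w_j,w_{j+1})\le\eta L$, and
$$e_{j+1}\le\beta_j+1/T+2\eta L.\tag{6}$$

Sum (5) over the epoch, using $e_j\le1$ in the first round and (6) in the others. Each $\beta_j$ introduced by (6) cancels, leaving
$$\sum_j\langle w_j,g_j\rangle\le L+ML(1/T+2\eta L).$$
By Hoeffding's lemma, round $j$ increases $\log\sum_iW(i)$ by at most $\eta\langle w_j,g_j\rangle+2\eta^2L^2$. An epoch therefore increases it by at most $\eta(L+ML/T+4\eta ML^2)$, and deletions cannot increase it.

This potential starts at no more than $2d$, and there are at most $2T/(ML)$ epochs. As long as expert $i$ survives, the potential is at least $\log W(i)=\eta\sum_jg_j(i)$. Dividing by $\eta$ proves the proposition. $\blacksquare$

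It remains to account for the terms $b_j$ subtracted in (4). These now need to be bounded only under the true kernel.

**Theorem 1.** *Under Assumption A with full information, there is a learner such that, for every loss sequence,*
$$R_T(\Pi)\le C\sqrt{\tau\,\iota\,d\,T}.$$

*Proof.* If $T<4LSA$, the bound follows from $R_T(\Pi)\le T$. Otherwise use the algorithm above, and apply Proposition 1 to $i=(P,\pi)$. In a valid epoch, $\mathbb E^P$ is the true conditional expectation given the history before the epoch. Taking expectations gives
$$R^{\rm val}(\pi)\le\frac{2d}{\eta}+8\eta LT+\frac{2T}{M}+2+2L\,\mathbb E\sum_{j\text{ valid}}b_j,\tag{7}$$
where a round is valid if its epoch is.

Let round $j$ occupy the interval $U_j$ beginning at time $t$, and let its epoch begin at time $r$. Call the round *stale* if $\omega_r(s,a)>2\omega_t(s,a)$ for some pair. During an epoch with a stale round, $\max\{1,n(s,a)\}$ at least doubles for some pair. Hence there are at most $MSA\log_2(2T)$ stale rounds, and each has $b_j\le1$.

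In a valid round that is not stale, $Z_r(U_j)\le2Z(U_j)$. Let $\mathcal G_j$ be the history through the selection in round $j$. Compare both laws in the definition of $b_j$ with the law under $P$. Lemma 2(b) gives
$$b_j\le2\sqrt{96\,\mathbb E[Z(U_j)\mid\mathcal G_j]}\le20\sqrt{\mathbb E[Z(U_j)\mid\mathcal G_j]}.$$
There are at most $2T/L$ rounds, so the Cauchy–Schwarz inequality and Lemma 2(c) yield
$$\mathbb E\sum_{j\text{ valid}}b_j\le MSA\log_2(2T)+20\sqrt{2TB/L}.$$
Substituting this and the values of $M$ and $\eta$ into (7), we obtain
$$R^{\rm val}(\pi)\le C\sqrt{LdT}.\tag{8}$$
Since $L\le C\tau\iota$, inequality (2) completes the proof. $\blacksquare$

For deterministic stationary policies, $\log|\Pi|=S\log A$, and Theorem 1 gives $\tilde O(S\sqrt{\tau AT})$. The dependence on $\tau$, $A$ and $T$ can be improved by at most logarithmic factors. This follows from a variant of the lower bound of Jaksch et al. [14], proved in Appendix A.

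**Proposition 2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $S\ge2$, $A\ge8$, $\tau\ge3$ and $T\ge C_0\tau SA$. Every learner has regret at least $c_0\sqrt{\tau SAT}$ against the deterministic stationary policies, for some known, time-independent loss and some kernel with $\tau(P)\le\tau$.*

## 4 Regret bounds for bandit feedback

With bandit feedback, the learner cannot evaluate (4). However, regret $\tilde\Omega(T^{2/3})$ is unavoidable even in the known two-state MDP whose actions are to stay and to switch [8]. At that rate, the learner can afford to reposition once per epoch and make no further corrections. We combine this scheme with the Exp4 algorithm [4] and the upper occupancy bounds of Jin et al. [15].

**Theorem 2.** *Under Assumption A with bandit feedback, there is a learner such that, for every loss sequence,*
$$R_T(\Pi)\le C(\tau\,\iota\,SAd)^{1/3}\,T^{2/3}.$$

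*Proof.* We may assume $T\ge LSAd$, since the bound is otherwise trivial. Use the epoch length and learning rate
$$H=\Big\lceil\big(L^2T/(SAd)\big)^{1/3}\Big\rceil,\qquad\eta=\sqrt{d/(HSAT)},$$
so that $L\le H\le T$.

At the start of an epoch $U$, give each surviving expert $i$ the following plan. For the first $L$ steps, use Lemma 1 to approximate the law that the state of $(P_i,\pi_i)$ has at the end of those steps. Afterwards, follow $\pi_i$ and name $P_i$. If $p_t^i$ is the nominal law of $(s_t,a_t)$ under this plan, then
$$\sum_{t\in U}\langle p_t^i,\ell_t\rangle\le c_U(i)+L+H/T.\tag{9}$$

The learner executes the mixture of these plans given by the normalized weights $w$. Let $p_t=\sum_iw(i)p_t^i$, and let $q_t^Q$ be the law of $(s_t,a_t)$ for the mixed plan under $Q$. Define
$$u_t=\max\Big\{p_t,\max_{Q\in\mathcal C}q_t^Q\Big\},\qquad\widehat\ell_t(s,a)=\frac{\ell_t(s,a)\mathbf 1\{(s_t,a_t)=(s,a)\}}{u_t(s,a)}.$$
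The maximum is coordinatewise, and the ratio is zero when its denominator is zero. At the end of the epoch, multiply $W(i)$ by $e^{-\eta\widehat c_U(i)}$, where $\widehat c_U(i)=\sum_{t\in U}\langle p_t^i,\widehat\ell_t\rangle$.

For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Since deletions only decrease the total weight, the expert $i=(P,\pi)$ satisfies
$$\sum_{U\text{ valid}}\big(\langle w,\widehat c_U\rangle-\widehat c_U(i)\big)\le\frac{2d}{\eta}+\frac\eta2\sum_{U\text{ valid}}\langle w,\widehat c_U^{\,2}\rangle,\tag{10}$$
where $w$ denotes the weights used in epoch $U$.

Condition on the start of a valid epoch and write $q_t=q_t^P$. Since $q_t\le u_t$, the expectation of $\widehat c_U(i)$ is at most the left side of (9). The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\langle w,\widehat c_U^{\,2}\rangle\le H\sum_{t\in U}\sum_{s,a}\frac{p_t(s,a)q_t(s,a)}{u_t(s,a)^2}\le H^2SA.\tag{11}$$

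To bound the bias, let $\delta_U^2=48\,\mathbb EZ(U)$. Taking marginals does not increase Hellinger distance. Thus Lemma 2(b) places $\sqrt{p_t}$ and each $\sqrt{q_t^Q}$ within $\delta_U$ of $\sqrt{q_t}$ in every coordinate. It follows that $\sqrt{u_t}-\sqrt{p_t}\le2\delta_U$, and coordinatewise
$$q_t\Big(1-\frac{p_t}{u_t}\Big)=\frac{q_t}{u_t}\big(\sqrt{u_t}-\sqrt{p_t}\big)\big(\sqrt{u_t}+\sqrt{p_t}\big)\le4\delta_U\sqrt{q_t}.$$
Summing over pairs and times,
$$\mathbb E\big[F_U-\langle w,\widehat c_U\rangle\big]\le4H\delta_U\sqrt{SA}.\tag{12}$$

There are at most $2T/H$ epochs, so Lemma 2(c) and the Cauchy–Schwarz inequality give $\mathbb E\sum_{U\text{ valid}}\delta_U\le\sqrt{96TB/H}$. Combining (9)–(12),
$$R^{\rm val}(\pi)\le\frac{2d}{\eta}+\eta HSAT+4\sqrt{96\,HSATB}+\frac{2LT}{H}+2\le C(LSAd)^{1/3}T^{2/3}.\tag{13}$$
The theorem now follows from (2). $\blacksquare$

## 5 Communicating Processes

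We now turn to Assumption B, under which the learner has no bound on the recovery time. It can instead compute the recovery time of its confidence set. The next lemma shows that one communicating member controls this quantity for the whole set. The waiting argument in the proof is due to Chandrasekaran and Tewari [6].

**Lemma 3.** *If $P\in\mathcal C$ satisfies Assumption B, then $\tau(\mathcal C)\le24D^2$.*

*Proof.* Fix a state $z$. By Markov's inequality, some policy reaches $z$ from $s^*$ within $2D$ steps with probability at least $1/2$. Hence there is an $h\le2D$ such that it arrives after exactly $h$ steps with probability at least $1/(4D)$. If $z=s^*$, take $h=0$.

From any state, the learner can reach $s^*$ within $2D$ steps with probability at least $1/2$. It can then wait until $4D-h$ steps have elapsed and set out for $z$. This strategy is at $z$ after exactly $4D$ steps with probability at least $1/(8D)$.

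Normalize a nonconstant $f$ so that $\min f=0$ and $\max f=f(z)=1$. Then
$$\frac1{8D}\le\mathcal B_{\{P\}}^{4D}f\le\mathcal B_{\mathcal C}^{4D}f\le1.$$
Thus $4D$ applications of $\mathcal B_{\mathcal C}$ multiply the span by at most $1-1/(8D)$. Finally, $(1-1/(8D))^{6D}\le e^{-3/4}<1/2$. $\blacksquare$

**Theorem 3.** *Under Assumption B, there are learners that are given only $\mathcal S$, $\mathcal A$, $T$ and $\Pi$ and that satisfy, for every loss sequence,*
$$R_T(\Pi)\le CD\sqrt{\iota\,d\,T}\qquad\text{with full information},$$
$$R_T(\Pi)\le C(D^2\iota\,SAd)^{1/3}\,T^{2/3}\qquad\text{with bandit feedback}.$$

*Proof.* In constructing $\mathcal N$, choose from each cube a kernel that satisfies Assumption B with the smallest possible integer $D$. The representative of the true kernel then satisfies the assumption with the true $D$, so we may again take $P\in\mathcal N$.

Run the algorithm of Section 3 or Section 4 with $\tau=1$. Whenever it halts because $\mathcal C$ is not $\tau$-recoverable, double $\tau$ and restart it from the current time and state. Keep $\mathcal C$ and the counts, and reset the surviving weights to $1$. The experts continue to refer to policies started at time $1$. Play arbitrarily if $\mathcal C$ becomes empty or if $\tau$ violates the algorithm's lower bound on $T$. We may assume that no $\tau<48D^2$ violates this bound, since the claim would otherwise be trivial.

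The proofs of (8) and (13) use neither the starting time, the learner's starting state, nor the initial counts. They also allow the algorithm to halt before any epoch. They therefore apply to each run, conditionally on the history at its start.

By Lemma 3, the parameter is doubled while $P\in\mathcal C$ only if $\tau<24D^2$. So all valid epochs belong to runs with $\tau<48D^2$. By Lemma 2(a), valid epochs cover all $T$ steps with probability at least $1-1/T$. The regret is consequently at most $2$ plus the sum of (8), or of (13), over the powers of two below $48D^2$. Both sums are geometric, which gives the stated bounds. $\blacksquare$

The theorem covers the usual stationary comparators, as well as comparators that change occasionally.

**Corollary 1.** *Let Assumption B hold. Against all stationary policies, including randomized ones, the learner can attain regret at most*
$$CDS\sqrt{AT}\,\iota^{3/2}\quad\text{with full information},\qquad CS(DAT)^{2/3}\iota\quad\text{with bandit feedback}.$$
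*For any given $k$, it can attain full-information regret at most $CD\sqrt{SA(S+k)T}\,\iota^{3/2}$ against all policies that switch at most $k$ times between stationary policies.*

*Proof.* Discretize the stationary policies using cubes of side $1/(AT^2)$, as we did for kernels. This changes the expected loss of any comparator by at most $1$. Counting the choices of switching times as well, we obtain a class with $\log|\Pi|\le C(k+1)SA\iota$. Hence $d\le CSA(S+k)\iota^2$. Apply Theorem 3, taking $k=0$ for the stationary case. $\blacksquare$

The order $\sqrt T$ is already necessary with one state and two actions. The two-state MDP behind the bandit lower bound of [8] satisfies Assumption B with $D=1$. Thus both exponents in Corollary 1 are optimal. We close the section by showing that the second half of Assumption B cannot simply be omitted.

**Example 1 (Bounded diameter does not suffice).** Let $T$ be a multiple of $10$, and take two states and two actions. The action *go* always changes the state. The action *slip* keeps the state with probability $1/T$ and otherwise changes it. The diameter is $1$, and we let the learner know the kernel.

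Let $v_t(s)$ indicate that $s$ differs from the state occupied at time $t$ by the policy that always plays *go*. Under the policy that always plays *slip*,
$$\mathbb Ev_t(s_t)=\tfrac12\big(1-(1-2/T)^{t-1}\big)\ge0.3\qquad\text{for }t>T/2.$$
Consider two loss sequences that vanish before the last $T/10$ steps. On those steps, the first equals $v_t$ and the second equals $1-v_t$.

Let $y$ be the learner's value of $\mathbb Ev_t(s_t)$ at the first of those steps, which is the same for both sequences. This expectation subsequently stays within $0.1$ of $y$. The two regrets are therefore at least $(y-0.1)T/10$ and $(0.2-y)T/10$, so one of them is at least $T/200$.

## 6 Conclusions

We have shown that adversarial communicating MDPs can be learned from one trajectory with unknown transitions, at the same rates in $T$ as with known transitions, up to logarithms. The $\sqrt T$ bound comes from correcting the learner's state distribution under a slowly changing mixture of kernels. This prevents estimation errors from accumulating even when policies do not mix.

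Two questions remain. The first is whether the factor $\sqrt S$ between Theorem 1 and Proposition 2 can be removed, as it has been for episodic problems [17, 21]. It enters our proof twice, through the number of candidate kernels and through Lemma 2. The second concerns computation. Like the rate-optimal algorithms of [6, 7] for general known communicating MDPs, ours take exponential time, and we do not know whether the same regret is attainable efficiently.

## Appendix A. Technical Proofs

**Proof of Lemma 2.**

(a) Generate in advance $2T$ independent next states for each pair $(s,a)$, and use them in order. Let $\widehat p$ be the frequency of $s'$ among the first $n$ of them, and let $p=P(s'\mid s,a)$. The Chernoff bound gives $\mathbb P(n\operatorname{kl}(\widehat p,p)>\lambda)\le2e^{-\lambda}$, where $\operatorname{kl}$ is the Bernoulli relative entropy. Moreover, $\operatorname{kl}(\widehat p,p)\ge(\sqrt{\widehat p}-\sqrt p)^2$. A union bound over the $2S^2AT$ choices of $(s,a,s',n)$ proves the claim.

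(b) This is a truncated form of the subadditivity of squared Hellinger distance; compare [12]. By joint convexity of that distance, we may fix the sequence of maps drawn by the plan. All expectations below are under $\mathsf P$.

For $t\in U$, let $p_t$ and $q_t$ be the conditional laws of $s_{t+1}$ under $\mathsf P$ and $\mathsf Q$, and let $\rho_t=\sum_s\sqrt{p_t(s)q_t(s)}$. Both laws are rows of kernels that pass at time $r$, so
$$1-\rho_t=\tfrac12\|\sqrt{p_t}-\sqrt{q_t}\|_2^2\le\omega_r(s_t,a_t).$$
For a pair not yet visited at time $r$, this holds because the right side exceeds $1$.

Call step $t$ *early* if $\sum_{u\in U,\,u\le t}\omega_r(s_u,a_u)\le1/2$. This is determined before $s_{t+1}$ is drawn. Let $E$ be the event that some step is not early, and define
$$\xi=\prod_{t\text{ early}}\sqrt{\frac{q_t(s_{t+1})}{p_t(s_{t+1})}},\qquad\rho=\prod_{t\text{ early}}\rho_t,\qquad Z'=\min\{\tfrac12,Z_r(U)\}.$$
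Successive conditioning gives $\mathbb E[\xi/\rho]=1$ and $\mathbb E\xi^2\le1$. We also have $\rho\ge1-Z'$ and $\mathbf 1_E\le2Z'$. Hence $Y=1/\rho-1+\mathbf 1_E$ satisfies $0\le Y\le4Z'\le2$.

Put $\alpha=\mathbb E[\xi Y]=1-\mathbb E[\xi\mathbf 1_{E^c}]$. The sum of $\sqrt{\mathsf P\mathsf Q}$ over all trajectories is at least $\mathbb E[\xi\mathbf 1_{E^c}]$, so
$$\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2^2\le2\alpha.$$
In addition, $\mathbb E(\xi-1)^2\le2-2\mathbb E\xi\le2\alpha$. Therefore
$$\alpha=\mathbb EY+\mathbb E[(\xi-1)Y]\le\mathbb EY+\tfrac14\mathbb E(\xi-1)^2+\mathbb EY^2\le\tfrac12\alpha+3\mathbb EY.$$
It follows that $\alpha\le6\mathbb EY\le24\mathbb EZ'$, as required.

(c) For a given interval and pair, let $n$ be the pair's count at the start of the interval and $v$ the number of its plays during the interval. If $v>\max\{1,n\}$, then $\max\{1,n\}$ at least doubles. At most $SA\log_2(2T)$ intervals contain such a pair, and each contributes at most $1$.

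In every other interval, each pair has $v/(n+1)\le1$, and so
$$\frac{v}{\max\{1,n\}}\le\frac{2v}{n+1}\le2\log_2\frac{n+v+1}{n+1}.$$
For each pair, these terms sum to at most $2\log_2(2T+1)$. The total is thus at most $SA\log_2(2T)+4S^2A\lambda\log_2(2T+1)\le B$. $\blacksquare$

**Proof of Proposition 2.** Set
$$n=S-1,\qquad\delta=1/\tau,\qquad\epsilon=\tfrac1{40}\sqrt{\tau nA/T}\le1.$$
The states are $0,1,\dots,n$, the initial state is $0$, and the loss is $\mathbf 1\{s\ne0\}$. For $\theta\in\mathcal A^n$, define a kernel as follows. From state $0$, the next state is $0$ with probability $1-\delta$. From a state $s\ne0$ under action $a$, it is $0$ with probability $\delta(1+\epsilon\mathbf 1\{a=\theta_s\})$. Otherwise the next state is uniform on $\{1,\dots,n\}$. Any two rows are within $1-2\delta$ in total variation, so the recovery time is at most $\tau$.

Let $V$ be the learner's expected loss, and let $G$ be the expected number of steps with $s_t\ne0$ and $a_t=\theta_{s_t}$. The numbers of entries to and exits from state $0$ differ by at most one. Their expectations are $\delta(V+\epsilon G)$ and $\delta(T-V)$, so
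$$|2V+\epsilon G-T|\le\tau.$$
For the stationary policy $\theta$, the corresponding quantities satisfy $G^*=V^*$, whence $G^*\ge(T-\tau)/3$. The regret is therefore at least
$$V-V^*\ge\frac\epsilon2(G^*-G)-\tau\ge\frac\epsilon2\Big(\frac T3-G\Big)-2\tau.\tag{14}$$

We bound the average of $G$ over a uniform $\theta$. Fix $s\ne0$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the interaction when $\theta_s=a$, and let $\mathbb P_\circ$ be its law when no action is favored at $s$. Let $N_a$ count the plays of $(s,a)$.

Under each of these laws, the number of visits to $s$ is stochastically dominated by a $\operatorname{Binomial}(T,1/n)$ variable. Thus $\sum_a\mathbb E_\circ N_a\le T/n$, and each $N_a$ has second moment at most $2(T/n)^2$. The chain rule for relative entropy gives
$$\|\sqrt{\mathbb P_a}-\sqrt{\mathbb P_\circ}\|_2^2\le\operatorname{KL}(\mathbb P_\circ\|\mathbb P_a)=\operatorname{kl}\big(\delta,\delta(1+\epsilon)\big)\,\mathbb E_\circ N_a\le3\delta\epsilon^2\,\mathbb E_\circ N_a.$$
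By the Cauchy–Schwarz inequality,
$$\mathbb E_aN_a-\mathbb E_\circ N_a\le\|\sqrt{\mathbb P_a}-\sqrt{\mathbb P_\circ}\|_2\sqrt{2\mathbb E_aN_a^2+2\mathbb E_\circ N_a^2}\le\frac Tn\sqrt{24\delta\epsilon^2\,\mathbb E_\circ N_a}.$$
Averaging over $\theta$ and summing over $s$ shows that the average of $G$ is at most
$$\frac TA+T\epsilon\sqrt{\frac{24T}{\tau nA}}\le\frac T4.$$
For some $\theta$, inequality (14) then gives regret at least $\sqrt{\tau nAT}/960-2\tau$. This proves the proposition when $C_0$ is large enough. $\blacksquare$

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*, 2013.

[2] A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 2013.

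[3] R. Arora, O. Dekel, and A. Tewari. Deterministic MDPs with adversarial rewards and bandit feedback. *UAI*, 2012.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[6] G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.

[7] Y. Dai, H. Luo, and L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.

[8] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[9] O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. *ICML*, 2013.

[10] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

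[11] A. Federgruen, P. Schweitzer, and H. Tijms. Contraction mappings underlying undiscounted Markov decision problems. *Journal of Mathematical Analysis and Applications*, 1978.

[12] D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[13] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[14] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 2010.

[15] C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[17] M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

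[18] G. Neu, A. György, C. Szepesvári, and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 2014.

[19] A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.

[20] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.

[21] M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
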